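# Explicit Corrective Value Functions and Optimal Zero-Shot Composition in Entropy-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward of an entropy-regularized reinforcement learning (RL) task changes, its optimal value function changes by a corrective term. Existing theory identifies this term as the solution of a second control problem. We show how to obtain it without solving that problem. For every finite environment, we determine exactly the largest tube of complex rewards on which the soft value function is holomorphic. This gives an explicit formula for the correction, with two-sided bounds, from any number of solved tasks on a line of rewards, or from one solved task and repeated evaluations of its policy. No rule using the same $n$ data can improve on its error by more than a factor $O(n)$. For linear compositions with $d$ weights, we prove that $\Theta(\log^d(1/\varepsilon))$ solved tasks are necessary and sufficient for zero-shot accuracy $\varepsilon$, with no dependence on the number of states. We find the leading constant exactly for $d=1$, and in the low-temperature limit for every $d$.

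## Introduction

An agent that has solved several tasks in one environment should not have to start again when the reward changes. In entropy-regularized RL, Adamczyk et al. (2023a) made this precise with the identity
$$\widetilde Q^*=Q^*+K^*,$$
which links the new and old optimal value functions. The corrective value function $K^*$ is itself optimal for a third task, whose reward is the change in reward and whose prior is the old optimal policy. Analogous identities cover changes of dynamics and compositions.

These identities exchange one nonlinear Bellman equation for another of the same size, and each new task needs its own. Two questions therefore remain. Can $K^*$ be written in terms of what the agent already knows? How much must the agent know to reach a given accuracy?

We answer both by allowing rewards to be complex. The soft value function stays holomorphic until the imaginary part of the reward can separate the values of two actions by $\pi/\beta$, and this threshold is exact in every environment (Theorem 1). Classical interpolation then replaces the implicit description of $K^*$ by an explicit one (Theorem 2, Corollaries 3 and 6) and gives a composition rule with exponentially small error (Theorem 7). Finally, we construct environments showing that these rates cannot be improved (Theorems 4 and 8).

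## Prior Work

Exact composition rules are known when tasks differ only on absorbing states and the dynamics have special structure (Todorov 2009; van Niekerk et al. 2019). For general dynamics, Hunt et al. (2019) introduced a learned correction for convex combinations. Adamczyk et al. (2023a, Theorems 1, 8 and 10) extended it to reward changes, dynamics changes and arbitrary compositions. These are the results we strengthen.

Other work bounds the new value function. Convexity gives upper bounds from solved tasks (Haarnoja et al. 2018; Nemecek and Parr 2021). With $n$ tasks on a segment, the error of these bounds is at least of order $n^{-2}$ whenever the curvature is bounded below. Adamczyk et al. (2023b) give double-sided bounds, one side of which requires another optimal value function. The guarantee for generalized policy improvement is linear in the distance to the nearest solved task (Barreto et al. 2017), and Alegre, Bazzan and da Silva (2022) select those tasks adaptively. Letcher et al. (2026) recover the dynamics from the value functions of as many generic tasks as there are states. Our errors decay exponentially and do not depend on the number of states.

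Regarding smoothness, Schlaginhaufen and Kamgarpour (2026) control the third derivative of the soft value by the second. Closest to Theorem 1 is Sao (2026), who shows for a single softmax that the radius of convergence is at least $\pi$ divided by the spread of the logit direction. To our knowledge, neither the exact domain for the Bellman fixed point nor the minimax rates below were known.

Several tools are borrowed. Keeping a sum nonzero by confining its terms to a sector is standard for partition functions (Barvinok 2016). The recursion in Theorem 2 is the Schur–Nevanlinna algorithm. Conformally transplanted Chebyshev nodes were used by Hale and Trefethen (2008). Lemma 9 is a variant of the classical boundary representation of functions holomorphic in a strip.

## Preliminaries

An *environment* consists of finite sets $\mathcal S$ and $\mathcal A$, dynamics $p$, a discount $\gamma\in(0,1)$, an inverse temperature $\beta>0$ and a prior policy $\pi_0>0$. A bare $\pi$ always denotes the number. Rewards are functions of $(s,a)$, since dependence on the next state can be averaged out. Put
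$$PV(s,a)=\mathbb E_{s'\sim p}V(s'),\qquad \mathcal VQ(s)=\frac1\beta\log\sum_a\pi_0(a|s)e^{\beta Q(s,a)}.$$
The solution for a real reward $r$ is the unique real pair satisfying
$$Q_r=r+\gamma PV_r,\qquad V_r=\mathcal VQ_r.\tag{1}$$
Its optimal policy is $\pi^*_r=\pi_0e^{\beta(Q_r-V_r)}$. The corrective value function for a reward change $\kappa$ is $K^*=Q_{r+\kappa}-Q_r$.

For a stationary, possibly randomized policy $\sigma$, let $W^\sigma_\kappa(s,a)$ be its *un-regularized* action-value function for the reward $\kappa$.

**Definition (Action Spread).** The action spread of $\kappa$ is the seminorm
$$\Delta(\kappa)=\max_{\sigma,s,a,a'}\big[W^\sigma_\kappa(s,a)-W^\sigma_\kappa(s,a')\big].$$
For $0<A\le 2R$, we call $\kappa$ **$(A,R)$-bounded** if $\Delta(\kappa)\le A$ and $|W^\sigma_\kappa|\le R$ for all $\sigma$. We write $L=\beta A$.

One can always take $R=\|\kappa\|_\infty/(1-\gamma)$ and $A=2R$, without knowing the dynamics. The spread can be much smaller. If any two transition distributions are within total variation distance $\tau$, then $\operatorname{span}W^\sigma_\kappa\le\operatorname{span}\kappa+\gamma\tau\operatorname{span}W^\sigma_\kappa$. Hence $\Delta(\kappa)\le\operatorname{span}(\kappa)/(1-\gamma\tau)$.

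## Change of Rewards

We first determine how far the solution of Equation (1) can be continued. All proofs are in the Appendix.

**Theorem 1 (Complex Rewards).** *The following hold in every environment.*

*(a) The map $r\mapsto(Q_r,V_r)$ extends holomorphically to*
$$\Omega=\{x+iy:\ \beta\Delta(y)<\pi\}.$$
*At each point of $\Omega$ there is a stationary policy $\sigma$ with $\operatorname{Im}Q_{x+iy}=W^\sigma_y$.*

*(b) If $\Delta(\kappa)>0$ and $H>\pi/(\beta\Delta(\kappa))$, then for some real $r$ the map $t\mapsto V_{r+t\kappa}$ has no holomorphic extension to $|\operatorname{Im}t|<H$. Consequently, (a) fails on every larger connected open tube.*

Now fix $r$ and an $(A,R)$-bounded $\kappa$, and write $Q^t=Q_{r+t\kappa}$.

**Definition (Prior Data).** Given real nodes $t_1,\dots,t_n$, the **prior data** are the tables $Q^{t_j}$. A node listed $k$ times supplies the $t$-derivatives of orders $0,\dots,k-1$. We set
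$$b_j(t)=\tanh\frac{L(t-t_j)}4,\qquad B(t)=\prod_{j=1}^nb_j(t).$$

We treat two quantities together, each with its own constant $M$:

- a value, $\psi(t)=Q^t(s,a)$, with $M=R$;
- an action difference, $\psi(t)=Q^t(s,a)-Q^t(s,a')$, with $M=A$. These differences determine the optimal policy.

Define
$$\phi_1=\tanh\frac{L\psi}{4M},\qquad \alpha_j=\phi_j(t_j),\qquad \phi_{j+1}=\frac1{b_j}\,\frac{\phi_j-\alpha_j}{1-\alpha_j\phi_j}.\tag{2}$$

**Theorem 2 (Explicit Correction).** *The numbers $\alpha_1,\dots,\alpha_n$ are determined by the prior data. For real $t$, let*
$$S_j(u)=\frac{\alpha_j+b_j(t)u}{1+\alpha_jb_j(t)u},\qquad \psi_\pm(t)=\frac{4M}L\operatorname{artanh}\big(S_1\circ\dots\circ S_n(\pm1)\big).$$
*Then $\psi(t)$ lies between $\psi_-(t)$ and $\psi_+(t)$, and their midpoint $\hat\psi(t)$ satisfies*
$$|\psi(t)-\hat\psi(t)|\le\frac{4M}{L}\operatorname{artanh}|B(t)|.\tag{3}$$
*If some $|\alpha_j|=1$, the recursion stops and $\psi(t)=\frac{4M}L\operatorname{artanh}(S_1\circ\dots\circ S_{j-1}(\alpha_j))$ exactly.*

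For $n=1$, Equation (3) is the Lipschitz bound $M|t-t_1|$. Each further datum multiplies $|B(t)|$ by a factor below one, however distant its node. With distinct nodes, the formula uses neither a model nor new samples.

Placing every node at zero returns us to the setting of Adamczyk et al. (2023a), where only one task has been solved.

**Corollary 3 (One Solved Task).** *The solution for $r$, together with $n-1$ linear policy evaluations of $\pi_r^*$, gives an explicit table $K_n$ such that*
$$\|K^*-K_n\|_\infty\le\frac{4R}L\operatorname{artanh}\big(\tanh^n(L/4)\big).$$
*Thus $K_n\to K^*$ geometrically, for a reward change of any size.*

The product $B$ also appears in the lower bound.

**Theorem 4 (Optimality).** *Fix $\gamma,\beta,A$, nodes $t_1,\dots,t_n$ and a real target $t$. There are rewards $r,\kappa$ and two environments, differing only in their dynamics, with the following properties:*

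- *They have two actions and at most $2n+6$ states, and $\kappa$ is $(A,A/2)$-bounded in both.*
- *Their prior data agree at every state and action.*
- *One value $Q^t(s_0,a)$ differs between them by $\gamma\pi|B(t)|/(n\beta)$, and the action difference at $s_0$ differs by twice this amount.*

Any rule that sees only the rewards and the prior data must err by half of these amounts in one of the two environments. When $|B(t)|\le1/2$, Equation (3) is therefore within a factor $2n/\gamma$ of the minimax error for action differences, and within $3nR/(\gamma A)$ for values.

## Reward Shaping

The action spread measures how far a reward change is from potential-based shaping (Ng, Harada and Russell 1999).

**Corollary 5.** *The following are equivalent:*

1. *$\Delta(\kappa)=0$;*
2. *$\kappa=\gamma P\Phi-\Phi$ for some $\Phi:\mathcal S\to\mathbb R$;*
3. *$t\mapsto V_{r+t\kappa}$ is entire for every real $r$.*

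*In that case $K^*=-\Phi$. For a general $(A,R)$-bounded $\kappa$, every real $t$ and every $k\ge1$,*
$$|\psi^{(k)}(t)|\le k!\,M\,(L/\pi)^{k-1}.$$

The shaping identity of Adamczyk et al. (2023a, Theorem 5) is thus the case $\Delta=0$ of Theorem 1.

## Change of Dynamics

Any table solves Equation (1) for some reward, an observation used by Cao, Cohen and Szpruch (2021) and by Adamczyk et al. (2023a). Our formula therefore applies to any initial guess.

**Corollary 6.** *Let a target task have reward $\tilde r$ and transition operator $P$. For any real table $\bar Q$, put*
$$\kappa=\tilde r+\gamma P\mathcal V\bar Q-\bar Q.$$
*If $\kappa$ is $(A,R)$-bounded, then Corollary 3 holds for $K^*=Q_{\tilde r}-\bar Q$. The policy to be evaluated, under the target dynamics, is proportional to $\pi_0e^{\beta\bar Q}$.*

If $\bar Q$ is the solution under earlier dynamics, this makes explicit the correction in Theorem 8 of Adamczyk et al. (2023a). If $\bar Q=f(Q^{(1)},Q^{(2)},\dots)$, it does the same for their Theorem 10, with an arbitrary composition function $f$.

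## Composition of Rewards

We now ask for one library of solved tasks that serves a whole family with no further learning. Let $\kappa_1,\dots,\kappa_d$ be $(A,R)$-bounded. For $w\in[0,1]^d$, let $Q^w$ be the solution for $r+\sum_iw_i\kappa_i$. This covers all convex combinations of $d+1$ rewards.

Let $\mu_G(\rho)$ be the Grötzsch modulus: the unit disc minus $[0,\rho]$ is conformally equivalent to the annulus $1<|\zeta|<e^{\mu_G(\rho)}$. Put $\mu=\mu_G(\tanh(L/4))$. The classical relations
$$\mu_G(\rho)\,\mu_G\!\Big(\frac{1-\rho}{1+\rho}\Big)=\frac{\pi^2}2,\qquad\log\frac1\rho<\mu_G(\rho)<\log\frac4\rho$$
(Lehto and Virtanen 1973, §II.2) give
$$\frac{\pi^2}{L+\log16}<\mu<\frac{\pi^2}L.$$

**Theorem 7 (Zero-Shot Composition).** *For each $m\ge1$ there are nodes $t_1,\dots,t_m\in[0,1]$ and real functions $\lambda_1,\dots,\lambda_m$, depending only on $m$ and $L$, with the following property. The table*
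$$\hat Q^w=\sum_{j_1,\dots,j_d}\lambda_{j_1}(w_1)\cdots\lambda_{j_d}(w_d)\,Q^{(t_{j_1},\dots,t_{j_d})}$$
*satisfies, in every environment and for all $w\in[0,1]^d$,*
$$\|Q^w-\hat Q^w\|_\infty\le\frac{8dR\,\Lambda^{d-1}}{L(1-e^{-\mu})\sinh(m\mu)},\qquad\Lambda=1+\frac2\pi\log m.$$
*Errors of size $\delta$ in the stored tables add at most $\Lambda^d\delta$.*

**Definition (Library Size).** Fix $\gamma,\beta,A,R,d$. Let $N(\varepsilon)$ be the least number of weight vectors in $[0,1]^d$ whose tables allow some deterministic rule to recover every $Q^w$ within $\varepsilon$. The guarantee must hold for all environments and all such reward families. The rule may be nonlinear and may know everything except the dynamics.

**Theorem 8 (Optimal Library Size).** *As $\varepsilon\to0$,*
$$\Big(\frac L{\pi^2}\Big)^d-o(1)\ \le\ \frac{N(\varepsilon)}{\log^d(1/\varepsilon)}\ \le\ \Big(\frac{L+\log16}{\pi^2}\Big)^d+o(1).$$
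*The lower bound also holds when each task is chosen after seeing the earlier solutions. For $d=1$ and tasks chosen in advance, $N(\varepsilon)\sim\mu^{-1}\log(1/\varepsilon)$.*

## Discussion

One number, the inverse temperature times the action spread, governs transfer between rewards. It vanishes exactly for shaping, fixes the domain of holomorphy in each environment, and sets the worst-case size of a library. At low temperature, each additional factor of $e$ in accuracy costs about $L/\pi^2$ more nodes per weight. The horizon enters this exponential rate only through the action spread, and the numbers of states and actions do not enter at all.

## Limitations and Future Work

A factor of order $n$ separates Theorems 2 and 4. For $d\ge2$, the constant in Theorem 8 is determined only up to a factor $(1+\log16/L)^d$. The lower bounds use environments that grow with the library, and they concern rules without access to the dynamics.

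Corollary 3 converges slowly for large $L$, and we do not claim that it is faster than policy iteration with a known model. Stability under inexact data is proved for Theorem 7 but not for the recursion (2). Continuous spaces and libraries indexed by dynamics remain open.

## Appendix Overview

We prove the results in the order in which they were stated. Throughout, $\Sigma=\{t\in\mathbb C:|\operatorname{Im}t|<\pi/L\}$.

## Proofs

### Proof of Theorem 1

Rescaling the rewards, we assume $\beta=1$.

**Part (a).** We use the following fact (Rudin 1980, 15.1.5 and 15.1.9). A proper holomorphic map between connected open subsets of $\mathbb C^N$ is onto. All its regular values have the same finite number of preimages, and its critical values have fewer.

Let $D$ be the open set of complex tables with $|\operatorname{Im}(Q(s,a)-Q(s,a'))|<\pi$ for all $s,a,a'$. Fix an action $a_0$ and define on $D$
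$$\mathcal VQ(s)=Q(s,a_0)+\operatorname{Log}\sum_a\pi_0(a|s)e^{Q(s,a)-Q(s,a_0)}.$$
The summands lie in a sector of opening less than $\pi$ that contains the positive real axis. Their sum is nonzero and lies in the same sector. Hence $\mathcal V$ is holomorphic, and
$$\min_a\operatorname{Im}Q(s,a)\le\operatorname{Im}\mathcal VQ(s)\le\max_a\operatorname{Im}Q(s,a).\tag{4}$$
If the opening is at most $\vartheta<\pi$, projecting onto the bisector gives
$$\log\big(\cos(\vartheta/2)\min\pi_0\big)\le\operatorname{Re}\mathcal VQ(s)-\max_a\operatorname{Re}Q(s,a)\le0.\tag{5}$$

Let $F(Q)=Q-\gamma P\mathcal VQ$, and suppose $F(Q)=x+iy$. By (4), there is a policy $\sigma$ with $\operatorname{Im}\mathcal VQ(s)=\sum_a\sigma(a|s)\operatorname{Im}Q(s,a)$. So $\operatorname{Im}Q$ solves the evaluation equation of $\sigma$ for the reward $y$, which means
$$\operatorname{Im}Q=W_y^\sigma.\tag{6}$$

Let $G=F^{-1}(\Omega)$. We claim that $F:G\to\Omega$ is proper. Take a compact $C\subset\Omega$ and put $\vartheta=\max_C\Delta(y)<\pi$. By (6), tables in $F^{-1}(C)$ have bounded imaginary parts. They also lie in the set where all imaginary action differences are at most $\vartheta$, which is closed in $\mathbb C^{\mathcal S\times\mathcal A}$ and contained in $D$. By (5),
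$$\|\operatorname{Re}Q\|_\infty\le\|x\|_\infty+\gamma\|\operatorname{Re}Q\|_\infty+c(\vartheta,\pi_0).$$
Thus $F^{-1}(C)$ is closed and bounded, which proves the claim.

The set $\Omega$ is open and convex, so each component of $G$ maps properly onto it. If $F(Q)=0$, then (6) shows that $Q$ is real, and uniqueness in (1) gives $Q=0$. Hence $G$ has only one component.

The derivative of $F$ at $0$ is the identity minus $\gamma$ times a stochastic matrix, so it is invertible. Thus $0$ is a regular value with one preimage. It follows that every regular value has one preimage, and surjectivity rules out critical values. So $F:G\to\Omega$ has a holomorphic inverse. This inverse agrees with $Q_r$ on real rewards, and composing it with $\mathcal V$ extends $V_r$. Equation (6) gives the remaining assertion.

**Part (b).** Scale $\kappa$ so that $\Delta(\kappa)=1$, and let $H>\pi$. We locate a branch point in a reduced task and show that it obstructs continuation in the full task.

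*Step 1: an extremal policy.* Take $\sigma$ and $s_0$ attaining $\Delta(\kappa)$. Fix a state $s$ and keep the policy unchanged elsewhere. Every entry of $W^\sigma_\kappa$ is then an affine function of the state value $v$ at $s$. In particular,
$$W^\sigma_\kappa(s,a)=\eta_a+(1-\delta_a)v,$$
where $1-\delta_a\in[0,\gamma]$ is the expected discount at the first return to $s$.

Since $v=\sum_a\sigma(a|s)\eta_a/\sum_a\sigma(a|s)\delta_a$, the extreme values of $v$ are the extreme ratios $\eta_a/\delta_a$. Each is attained by playing one action. At such an extreme, the numbers $W^\sigma_\kappa(s,a)-v=\eta_a-\delta_av$ share a sign, so the action played is the best or the worst at $s$.

The spread at $s_0$ is convex in $v$. We can therefore move to one of the extremes without reducing it. Do this at every state, treating $s_0$ last, and replace $\kappa$ by $-\kappa$ if necessary. We obtain a deterministic $\sigma$ and actions $1=\sigma(s_0)$ and $2$ with $W^\sigma_\kappa(s_0,1)-W^\sigma_\kappa(s_0,2)=1$. In terms of the coefficients at $s_0$,
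$$\delta_2\eta_1/\delta_1-\eta_2=1.\tag{7}$$
Playing action $2$ at $s_0$ instead changes this difference to $\delta_1/\delta_2$, which cannot exceed $\Delta(\kappa)=1$. Hence $k=\delta_2/\delta_1-1\ge0$.

*Step 2: the reduced task.* For $\epsilon>0$, choose $r_\epsilon$ so that $\pi_0e^{r_\epsilon}$ equals $1$ on the pairs $(s,\sigma(s))$ and $(s_0,2)$, and equals $\epsilon$ elsewhere. Equation (1) for $r_\epsilon+t\kappa$ becomes $E(V,t,\epsilon)=0$, where
$$E_s=1-\sum_a\pi_0(a|s)e^{r_\epsilon(s,a)}\,e^{t\kappa(s,a)+\gamma PV(s,a)-V(s)}.$$
The function $E$ is entire in $(V,t,\epsilon)$.

At $\epsilon=0$, solve the equations for $s\ne s_0$ by setting their single exponents to zero. This expresses $V$ linearly in $t$ and $v=V(s_0)$. The remaining equation is
$$e^{t\eta_1-\delta_1v}+e^{t\eta_2-\delta_2v}=1.$$
For any branch of $\ell(h)=\log(1+e^{-h})$, it is solved by
$$t=h-k\ell,\qquad v=(t\eta_1+\ell)/\delta_1,$$
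because (7) makes the two exponents equal to $-\ell$ and $-h-\ell$.

The block of $\partial_VE$ indexed by $s\neq s_0$ is the identity minus $\gamma$ times a substochastic matrix, so it is invertible. Its Schur complement is
$$\delta_1e^{-\ell}+\delta_2e^{-h-\ell}=\delta_1t'(h),\qquad t'(h)=1+\frac k{1+e^h}.$$
Thus $\partial_VE$ is invertible wherever $t'(h)\ne0$.

*Step 3: two continuations.* Follow $h=\log(1+k)+iu$ from $u=0$, where $\ell$ is taken real, toward $h_*=\log(1+k)+i\pi$. For $u<\pi$ we have $t'\ne0$. Also $\operatorname{Re}t'\ge0$, since $|1+e^h|\ge k$. So $\operatorname{Im}t$ is nondecreasing along this segment.

If $k=0$, then $t=h$. If $k>0$, then $|e^{-h}|<1$, so $\ell$ is holomorphic near $h_*$ and real at $h_*$. In both cases $\operatorname{Im}t$ runs from $0$ to $\pi$. Stop inside a punctured disc about $h_*$ on which $|\operatorname{Im}t|<H$, $t'\ne0$ and $1+e^{-h}\ne0$. Continue within this disc in two ways.

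- If $k>0$, then $t'(h_*)=0$, so the disc contains $h_1\ne h_2$ with $t(h_1)=t(h_2)$. Continue to each. The final values of $\ell$ differ, since $h=t+k\ell$.
- If $k=0$, either stay in place or circle $h_*$ once. The final values of $\ell$ differ by $2\pi i$.

We obtain two compact paths of solutions, with $|\operatorname{Im}t|<H$ and $\partial_VE$ invertible throughout. They start at the same real solution and end at the same $t$ with different $v$.

*Step 4: the full task.* By compactness and the implicit function theorem, both paths persist for small $\epsilon>0$ over the same paths of $t$. Their Jacobians remain invertible and their endpoints remain distinct. Their common starting point is real, by local uniqueness and conjugation symmetry, so it equals $V_{r_\epsilon+t\kappa}$.

A holomorphic extension of $V_{r_\epsilon+t\kappa}$ to $|\operatorname{Im}t|<H$ would solve $E=0$ there, by the identity theorem. By local uniqueness it would agree with both paths along their entire length. This is a contradiction.

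Finally, a connected open tube strictly containing $\Omega$ contains some $i\kappa$ with $\Delta(\kappa)=\pi$. It then contains $r+t\kappa$ for all real $r$ and $0\le\operatorname{Im}t<H'$, for some $H'>1$. An extension to this tube would extend by reflection to $|\operatorname{Im}t|<H'$, which we have just excluded. ∎

### Proof of Theorem 2

By Theorem 1(a), $\psi$ is holomorphic on $\Sigma$, and
$$|\operatorname{Im}\psi(t)|\le M|\operatorname{Im}t|<M\pi/L.\tag{8}$$
The function $\tanh$ maps $|\operatorname{Im}z|<\pi/4$ conformally onto the unit disc. So $|\phi_1|<1$ on $\Sigma$, and each $b_j$ maps $\Sigma$ conformally onto the disc.

Suppose $|\phi_j|\le1$. If $|\alpha_j|<1$, the Schwarz lemma shows that $\phi_{j+1}$ is holomorphic with $|\phi_{j+1}|\le1$. Inverting (2) gives $\phi_j(t)=S_j(\phi_{j+1}(t))$. If $|\alpha_j|=1$, then $\phi_j$ is constant, which gives the exact formula. All $\phi_j$ are real on the real axis.

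Division by $b_j$ uses up one known derivative at $t_j$ and none at any other point. By induction, the prior data determine $\phi_j$ at $t_j,\dots,t_n$, counted with multiplicity. In particular they determine $\alpha_j$.

For real $t$, we have $\phi_{n+1}(t)\in[-1,1]$ and each $S_j$ is monotone. This proves the two-sided bound.

To estimate its width, use the coordinate $x=\operatorname{artanh}u$. In it, $S_j$ becomes $x\mapsto\operatorname{artanh}\alpha_j+h_{b_j(t)}(x)$, where
$$h_b(x)=\operatorname{artanh}(b\tanh x),\qquad h_b'(x)=\frac b{1+(1-b^2)\sinh^2x}.$$
The function $|h_b'|$ is even and nonincreasing in $|x|$. Hence $h_b$ sends any interval of half-length $l\le\infty$ to one of half-length at most $h_{|b|}(l)$. Since $h_b\circ h_{b'}=h_{bb'}$, the final half-length is at most $\operatorname{artanh}|B(t)|$. Multiplying by $4M/L$ proves (3). ∎

### Proof of Corollary 3

Let $q_k,v_k,\sigma_k$ be the Taylor coefficients at $t=0$ of $Q^t$, $V^t$ and the optimal policy $\sigma^t$. Differentiation gives
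$$(V^t)'=\sum_a\sigma^t(Q^t)',\qquad(\sigma^t)'=\beta\sigma^t(Q^t-V^t)'.$$
Comparing coefficients here and in (1), we find for $k\ge1$
$$q_k=\mathbf 1_{k=1}\kappa+\gamma Pv_k,\qquad v_k=\sum_a\sigma_0q_k+\sum_{j=1}^{k-1}\frac jk\sum_a\sigma_{k-j}q_j,$$
$$\sigma_k=\frac\beta k\sum_{j=1}^kj\,\sigma_{k-j}(q_j-v_j).$$
Given the lower orders, the first two equations form one policy evaluation of $\sigma_0=\pi_r^*$. So $n-1$ evaluations supply the prior data for $t_1=\dots=t_n=0$. Apply Theorem 2 at $t=1$ to each entry and subtract $Q_r$. ∎

### Proof of Theorem 4

Both lower bounds use the following representation.

**Lemma 9.** *Let $f$ be holomorphic near $|\operatorname{Im}\zeta|\le\pi$ and real on $\mathbb R$. Suppose $f'$ decays exponentially in $|\operatorname{Re}\zeta|$, uniformly on this strip. Put $\varrho(c)=\pi^{-1}\operatorname{Im}f'(c+i\pi)$. Then $\int\varrho=0$, and for some constant $C$ and all real $\tau$,*
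$$f(\tau)=C+\int\log\cosh\frac{\tau-c}2\,\varrho(c)\,dc.$$

*Proof.* Cauchy's theorem for $f'$ on the strip, with conjugation symmetry, gives $\int\varrho=0$. The function $\frac12f'(\zeta)\coth\frac{\zeta-\tau}2$ is holomorphic in the strip except at $\tau$, where its residue is $f'(\tau)$. On $\zeta=c\pm i\pi$, the hyperbolic cotangent equals $\tanh\frac{c-\tau}2$. The residue theorem therefore gives
$$f'(\tau)=\frac12\int\tanh\frac{\tau-c}2\,\varrho(c)\,dc.$$
Now integrate in $\tau$. ∎

*The environments.* We use two actions $\pm$ with a uniform prior. A root $s_0$ has zero reward and leads to a random leaf. Every leaf leads to one absorbing state with zero reward. A leaf has parameters $(\omega,c,\xi)$ with $\|\omega\|_\infty\le1$, and its two rewards in task $w$ are
$$\frac1\beta\Big(\xi\pm\frac{L\,\omega\cdot w-c}2\Big).$$
Its soft value is therefore
$$\frac1\beta\Big(\xi+\log\cosh\frac{L\,\omega\cdot w-c}2\Big).\tag{9}$$
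Here $\kappa_i=\pm A\omega_i/2$ on the leaves and $\kappa_i=0$ elsewhere. A trajectory visits at most one leaf, so each $\kappa_i$ is $(A,A/2)$-bounded for any transitions from the root.

*The construction.* Apply Lemma 9 to $f(\tau)=B(\tau/L)$. As $c$ increases, each factor of $f(c+i\pi)$ moves monotonically along the upper unit semicircle from $-1$ to $1$. So $f(c+i\pi)=e^{i\vartheta(c)}$, with $\vartheta$ decreasing from $n\pi$ to $0$. It follows that
$$\int|\varrho|=\frac1\pi\int|(\sin\vartheta)'|=\frac{2n}\pi.$$
Since $\int\varrho=0$, its positive and negative parts give probability measures $\nu^\pm=(\pi/n)\varrho^\pm\,dc$. Put
$$g_c(t')=\log\cosh\frac{Lt'-c}2-\log\cosh\frac{Lt_1-c}2.$$
Because $B(t_1)=0$, Lemma 9 yields
$$\int g_c(t')\,d(\nu^+-\nu^-)(c)=\frac\pi nB(t')\qquad(t'\in\mathbb R).$$

Richter's theorem (1957) states that the integrals of $k$ integrable functions against a probability measure are reproduced by a probability measure with at most $k+1$ atoms. Apply it to each of $\nu^\pm$, using $g_c(t)$ and the $n$ values and derivatives of $g_c$ prescribed by the nodes. All of these are bounded in $c$. Each resulting measure has at most $n+2$ atoms.

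Create one leaf of value $g_c/\beta$ per atom, as (9) allows. In the first environment, root action $\pm$ draws a leaf from the finite version of $\nu^\pm$. In the second, exchange the two distributions.

The tables agree away from the root. At the root, the two actions have identical prior data, because $B$ vanishes at the nodes with the required multiplicities. So the exchange leaves the data unchanged. At the target, the action difference is $\gamma\pi B(t)/(n\beta)$ in the first environment and its negative in the second. ∎

### Proof of Corollary 5

If $\Delta(\kappa)=0$, then for any fixed $\sigma$ we can write $W^\sigma_\kappa(s,a)=-\Phi(s)$. The evaluation equation gives $\kappa=\gamma P\Phi-\Phi$. Conversely, such a $\kappa$ has $W^\sigma_\kappa=-\Phi$ for every $\sigma$. Statements 1 and 3 are equivalent by Theorem 1. When they hold, $Q^t+t\Phi$ is entire with zero imaginary part, hence constant.

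For the derivative bound, let $c_k=\psi^{(k)}(t)/k!$ and $\rho<\pi/L$. Then
$$\operatorname{Im}\psi(t+\rho e^{i\theta})=\sum_{k\ge1}c_k\rho^k\sin k\theta.$$
By (8), this is at most $M\rho|\sin\theta|$ in absolute value. Parseval's identity gives $\sum_{k\ge1} c_k^2\rho^{2k}\le M^2\rho^2$. Let $\rho\to\pi/L$. ∎

### Proof of Corollary 6

Put $r=\bar Q-\gamma P\mathcal V\bar Q$. Uniqueness in (1) gives $Q_r=\bar Q$, and $\tilde r=r+\kappa$. Apply Corollary 3. ∎

### Proof of Theorem 7

Let $\mathcal E$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $e^\mu$. Let $g:\mathcal E\to\Sigma$ be the conformal map with $g(0)=1/2$ and $g'(0)>0$. By symmetry, $g$ is real on the real axis and maps $[-1,1]$ onto an interval $[1/2-l,1/2+l]$.

The map $t\mapsto\tanh(L(t-1/2+l)/4)$ sends $\Sigma$ onto the unit disc and this interval onto $[0,\tanh(Ll/2)]$. The ring $\mathcal E\setminus[-1,1]$ has modulus $\mu$, and $\mu_G$ is strictly decreasing. Hence $l=1/2$.

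Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial $T_m$, and put $t_j=g(x_j)$. Let $\lambda_j(t)$ be the Lagrange basis polynomial for $x_j$, evaluated at $g^{-1}(t)$. We use two standard facts (Rivlin 1990). First, $\sum_j|\lambda_j|\le\Lambda$ on $[0,1]$. Second, the interpolant of each $T_k$ is either zero or $\pm T_{k'}$ for some $k'<m$.

Take $d=1$ and $\psi(t)=Q^t(s,a)$. Expand $\psi\circ g=\sum_kc_kT_k$ on $\mathcal E$, with real coefficients. For $0<u<\mu$,
$$\operatorname{Im}\psi\big(g(\cosh(u+i\theta))\big)=\sum_kc_k\sinh(ku)\sin k\theta.$$
By (8), the left side is bounded by $\pi R/L$. Taking Fourier coefficients and letting $u\to\mu$ gives $|c_k|\le4R/(L\sinh k\mu)$. Since $\sinh((m+j)\mu)\ge e^{j\mu}\sinh m\mu$, the interpolation error is at most
$$2\sum_{k\ge m}|c_k|\le\frac{8R}{L(1-e^{-\mu})\sinh m\mu}.$$

This bound holds for every base reward. So for general $d$ it applies in each coordinate with the others fixed. Let $I_i$ denote interpolation in coordinate $i$, so that $\|I_i\|\le\Lambda$. The identity
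$$\mathrm{Id}-I_1\cdots I_d=\sum_{i=1}^dI_1\cdots I_{i-1}(\mathrm{Id}-I_i)$$
gives the stated error. The bound $\|I_1\cdots I_d\|\le\Lambda^d$ gives stability. ∎

### Proof of Theorem 8

*Upper bound.* In Theorem 7, $m=(1+o(1))\mu^{-1}\log(1/\varepsilon)$ suffices. The library has $m^d$ tasks, and $\mu^{-1}<(L+\log16)/\pi^2$.

*Lower bound for $d=1$.* Take any $n$ nodes, and let $g$ be the map from the preceding proof. On the annulus $e^{-\mu}<|\zeta|<e^\mu$, the function $b_j(g((\zeta+\zeta^{-1})/2))$ has two zeros, counted with multiplicity. Its modulus tends to $1$ at the boundary.

Let $J_j(u)$ be the mean of its log-modulus on $|\zeta|=e^u$. This function is even. By Jensen's formula it is convex, and its slope increases by $2$ in total. So its slopes lie in $[-1,1]$, and $J_j(0)\ge-\mu$. Summing over $j$ gives $\max_{[0,1]}|B|\ge e^{-n\mu}$.

Theorem 4 now forces
$$\varepsilon\ge\frac{\gamma\pi e^{-n\mu}}{2n\beta}.$$
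Together with the upper bound, this gives $N(\varepsilon)\sim\mu^{-1}\log(1/\varepsilon)$.

*Lower bound for general $d$, with adaptive choices.* Suppose a procedure solves $n\ge1$ tasks. Let $m\ge1$ be the least integer with $J=(2m+1)^d>n$, so that $2m\le n^{1/d}+1$. Write $\operatorname{cas}=\cos+\sin$ and set
$$\theta=\frac{2\pi m}L,\qquad Z=4(Ld)^2\sqrt J,\qquad f(\tau)=\operatorname{cas}(\theta\tau)\,e^{-\tau^2/Z}.$$
On $|\tau|\le Ld$, the function $f$ is within $\sqrt2/(4\sqrt J)$ of $\operatorname{cas}(\theta\tau)$. Moreover,
$$|f'(c+i\pi)|\le\sqrt2\,e^{\pi\theta}\Big(\theta+\frac{2|c+i\pi|}Z\Big)e^{(\pi^2-c^2)/Z}.$$
So the density from Lemma 9 satisfies $\|\varrho\|_1\le e^{\pi\theta}(2m)^{O(1)}$, with constants depending only on $L$ and $d$.

The kernel in Lemma 9 is Lipschitz in $c$, uniformly in $\tau$, and $|\varrho|$ has a finite first moment. Round $c$ to a sufficiently wide and fine finite grid. This turns $\varrho\,dc$ into a finitely supported signed measure $\eta$ of total mass zero, with $\|\eta\|_1\le\|\varrho\|_1$, such that
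$$\tilde f(\tau)=C+\sum_c\eta(c)\log\cosh\frac{\tau-c}2$$
is within $1/(2\sqrt J)$ of $\operatorname{cas}(\theta\tau)$ on $|\tau|\le Ld$. In particular $\eta\ne0$.

For a real vector $z$ indexed by $k\in\{-m,\dots,m\}^d$, define
$$G_z(w)=\sum_kz_k\tilde f(Lk\cdot w/m).$$
The functions $\operatorname{cas}(2\pi k\cdot w)$ are orthonormal on $[0,1]^d$. Therefore $\|z\|_2=1$ implies
$$\|G_z\|_\infty\ge\|G_z\|_{L^2}\ge1-\frac{\|z\|_1}{2\sqrt J}\ge\frac12.$$

For each $k$ and each $c$ in the support of $\eta$, create a leaf as in (9), with $\omega=k/m$ and $\xi=C\operatorname{sgn}\eta(c)/\|\eta\|_1$. For $\|z\|_2\le1$, define the root transitions by
$$p_z\big((k,c)\mid s_0,\pm\big)=\frac{|\eta(c)|\pm z_k\eta(c)}{J\|\eta\|_1}.$$
These are probabilities, because $|z_k|\le1$ and $\eta$ has mass zero. The rewards, and the tables away from the root, do not depend on $z$. At the root,
$$Q^w_z(s_0,\pm)=Q^w_0(s_0,\pm)\pm\frac{\gamma\,G_z(w)}{\beta J\|\eta\|_1}.$$

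Run the procedure with $z=0$ and record the $n$ tasks it chooses. Since $J>n$, there is a unit vector $z$ for which $G_z$ vanishes at all of them. By induction on the choices, the procedure sees the same tables under $p_z$ and $p_{-z}$ as under $p_0$. It therefore gives the same answers in both. In one of the two, its error is at least
$$\frac{\gamma}{2\beta J\|\eta\|_1}\ \ge\ \exp\Big(-\frac{\pi^2n^{1/d}}L-O(\log(2n))\Big).$$
Accuracy $\varepsilon$ thus requires $n^{1/d}\ge(1-o(1))(L/\pi^2)\log(1/\varepsilon)$. ∎

## References

- Adamczyk, J.; Arriojas, A.; Tiomkin, S.; and Kulkarni, R. V. 2023a. Utilizing Prior Solutions for Reward Shaping and Composition in Entropy-Regularized Reinforcement Learning. *AAAI*. arXiv:2212.01174.
- Adamczyk, J.; Makarenko, V.; Arriojas, A.; Tiomkin, S.; and Kulkarni, R. V. 2023b. Bounding the Optimal Value Function in Compositional Reinforcement Learning. *UAI*. arXiv:2303.02557.
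- Alegre, L. N.; Bazzan, A. L. C.; and da Silva, B. C. 2022. Optimistic Linear Support and Successor Features as a Basis for Optimal Policy Transfer. *ICML*.
- Barreto, A.; et al. 2017. Successor Features for Transfer in Reinforcement Learning. *NeurIPS*.
- Barvinok, A. 2016. *Combinatorics and Complexity of Partition Functions*. Springer.
- Cao, H.; Cohen, S. N.; and Szpruch, L. 2021. Identifiability in Inverse Reinforcement Learning. *NeurIPS*.
- Haarnoja, T.; et al. 2018. Composable Deep Reinforcement Learning for Robotic Manipulation. *ICRA*.
- Hale, N.; and Trefethen, L. N. 2008. New Quadrature Formulas from Conformal Maps. *SIAM J. Numer. Anal.* 46.
- Hunt, J.; Barreto, A.; Lillicrap, T.; and Heess, N. 2019. Composing Entropic Policies Using Divergence Correction. *ICML*.
- Lehto, O.; and Virtanen, K. I. 1973. *Quasiconformal Mappings in the Plane*. Springer.
- Letcher, A.; et al. 2026. Inverting the Bellman Equation: From Q-Values to World Models. arXiv:2606.21173.
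- Nemecek, M.; and Parr, R. 2021. Policy Caches with Successor Features. *ICML*.
- Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy Invariance under Reward Transformations. *ICML*.
- Richter, H. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3.
- Rivlin, T. J. 1990. *Chebyshev Polynomials*, 2nd ed. Wiley.
- Rudin, W. 1980. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer.
- Sao, P. 2026. Ghosts of Softmax: Complex Singularities That Limit Safe Step Sizes in Cross-Entropy. arXiv:2603.13552.
- Schlaginhaufen, A.; and Kamgarpour, M. 2026. Fast Rates for Inverse Reinforcement Learning. arXiv:2605.14599.
- Todorov, E. 2009. Compositionality of Optimal Control Laws. *NeurIPS*.
- van Niekerk, B.; James, S.; Earle, A.; and Rosman, B. 2019. Composing Value Functions in Reinforcement Learning. *ICML*.
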